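# Cyclic group facets from knapsack faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aráoz, Evans, Gomory and Johnson obtained facets of the master cyclic group polyhedron by tilting facets of the master knapsack polytope. We show that the knapsack inequality need not be a facet. Suppose it is subadditive and complementary, has integer coefficients of absolute value at most $D$, and defines a face of codimension $k\ge1$ of the knapsack polytope of size $r$. Then it tilts to a facet, with right-hand side element $r$, in every cyclic group of order $n>r+C(r\log k+(k-1)\log D)$, where $C$ is an absolute constant. For $2\le k\le r/6$ this bound is optimal in the worst case up to a factor $O(\log k)$, and up to a constant factor if $k$ is bounded or $k\log D\ge r\log k$. We also determine which vectors form the first $r$ coefficients of a facet for all large $n$.

## 1. Introduction

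### 1.1. Motivation

Take a fractional row of the simplex tableau of a pure integer program with rational data, and drop the sign restriction on its basic variable. Clearing denominators gives a congruence. With one variable for each non-zero residue, we obtain the *master cyclic group problem* of Gomory [7]:

$$\sum_{i=1}^{n-1} i x_i\equiv r \pmod n,\qquad x\ge0\text{ and integer}, \tag{$C_{n,r}$}$$

where $1\le r<n$. Among its solutions are the partitions of $r$, which solve the *master knapsack problem*

$$\sum_{i=1}^{r} i x_i=r,\qquad x\ge0\text{ and integer}. \tag{$K_r$}$$

Write $P(C_{n,r})$ and $P(K_r)$ for the convex hulls of solutions, and put $\iota=(1,2,\dots,r)$. Adding a multiple of $\iota$ to $\rho$ does not change the meaning of a knapsack inequality $\rho x\ge\rho_r$. We say that $\rho$ *tilts* to a facet $\pi x\ge1$ of $P(C_{n,r})$ if

$$(\pi_1,\dots,\pi_r)=\lambda\rho+\alpha\iota\qquad\text{for some }\lambda>0\text{ and }\alpha\in\mathbb R .$$

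Aráoz, Evans, Gomory and Johnson ([2], theorem 5.2) showed that a non-trivial facet of $P(K_r)$ tilts to a facet of $P(C_{n,r})$ for $n>r$, subject to a sign condition on their tilting parameter. Tyber and Johnson [12] later characterized the facets adjacent to the mixed integer cut, which is the inequality used for tilting in [2]. Dash, Fukasawa and Günlük [6] lifted cyclic group facets to a common generalization of the two polyhedra. These constructions pass from facets to facets.

The closest result we know that starts from a weaker inequality is due to Köppe and Zhou ([8], theorem 1.8), who refine a construction of Basu, Hildebrand and Molinaro [3]. It implies that a rational minimal inequality for $C_{n,r}$ is the restriction to a subgroup of a two-slope facet for some $C_{mn,mr}$. The right-hand side changes, and the order of the group is chosen to suit the inequality. The order must also be large. The two slopes are determined by two integer equations, so a two-slope facet of order $N$ has a common denominator of at most $N^2$. The order is therefore exponential in the number of digits of the given denominator.

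We show that every integer vector $\rho$ that is subadditive and complementary tilts to a facet of $P(C_{n,r})$ for all large $n$. Both conditions are necessary. If $|\rho_i|\le D$ and $\rho$ defines a face of codimension $k\ge1$ in $P(K_r)$, it suffices that

$$n>r+C\bigl(r\log k+(k-1)\log D\bigr). \tag{1.1}$$

Logarithms are to base 2. For $k=1$ this is the range $n>r$ of [2]. For larger $k$ the required order grows only linearly with the number of digits of $D$. The constant $C$ is absolute but very large, and we do not optimize it.

### 1.2. Structure of paper

Section 2 reviews the two master problems and treats the case $k=1$. Section 3 shows how a system of linear equations can be imposed on the coefficients of a facet. Section 4 constructs a system that determines $\rho$ up to tilting and scaling. Section 5 proves the main result, theorem 5.2, and states a version in which the tilt is prescribed. That version is proved in appendix A.

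Section 6 shows that the term $(k-1)\log D$ in (1.1) is necessary when $2\le k\le r/6$ and $D\ge4k^2$. We do not know whether $r\log k$ can be replaced by $r$.

## 2. The master problems

### 2.1. Subadditive characterization of facets

A *facet* of $P(C_{n,r})$ will mean one that is not a non-negativity constraint, scaled as $\pi x\ge1$, unless we say otherwise. We set $\pi_0=0$.

**Theorem 2.1 (Gomory [7]).** *The facets of $P(C_{n,r})$ are the vertices of the polytope $\Pi_{n,r}\subset\mathbb R^{n-1}$ given by*

$$\pi_i\ge0,\qquad \pi_i+\pi_j\ge\pi_{i+j},\qquad \pi_i+\pi_{r-i}=1\qquad(i,j\in C_n=\mathbb Z/n\mathbb Z).$$

*Together with $x\ge0$ they describe $P(C_{n,r})$.*

Call $\rho\in\mathbb R^r$, with $\rho_0=0$, *subadditive* if $\rho_i+\rho_j\ge\rho_{i+j}$ for $i+j\le r$, and *complementary* if $\rho_i+\rho_{r-i}=\rho_r$ for $0\le i\le r$. These are the conditions in Aráoz's description of knapsack facets [1]. They are unaffected by adding a multiple of $\iota$, so by theorem 2.1 every vector that tilts to a facet satisfies them. We sometimes write $\rho(i)$ for $\rho_i$.

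For such a vector, $\rho x\ge\rho_r$ is valid for $P(K_r)$. It defines a face $F$ that contains the partitions $\{r\}$ and $\{i,r-i\}$. Since $\dim P(K_r)=r-1$ ([2], section 4.1), the *codimension* of $\rho$ is $k=r-1-\dim F$. The space

$$V=\{\xi\in\mathbb R^r:\ \xi x\text{ is constant on }F\}$$

has dimension $k+1$, contains $\rho$ and $\iota$, and consists of complementary vectors.

The next lemma is essentially the tilting theorem of [2]. We include a proof that needs no sign condition.

**Lemma 2.2.** *If $k=1$, then $\rho$ tilts to a facet of $P(C_{n,r})$ for every $n>r$.*

*Proof.* On the face of $P(C_{n,r})$ where $x_i=0$ for $i>r$, the inequality $\sum ix_i\ge r$ is valid and defines $P(K_r)$. Thus $P(K_r)$ and $F$ are faces of $P(C_{n,r})$. Some inequality in the description of $P(C_{n,r})$ is therefore tight on $F$ but not on all of $P(K_r)$. It is not $x_i\ge0$ with $i>r$. Nor is it $x_i\ge 0$ with $i\le r$, because $F$ contains a partition with a part $i$. So it is a facet $\pi$, and its first $r$ coefficients lie in $V=\operatorname{span}\{\rho,\iota\}$. The coefficient of $\rho$ is positive, since $\pi x$ is not constant on $P(K_r)$ and is minimized on $F$. □

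### 2.2. Facets from weighted lists

We will specify only some of the coefficients of a facet. Take a finite list of *items*, each an element of $C_n$ with a weight $w\ge0$. Different items may be the same element. A *solution* is a multiset of items with sum $r$, and it is *tight* if its weight is 1. The list is *valid* if no solution has weight less than 1.

**Lemma 2.3.** *For a valid list there are facets of $P(C_{n,r})$, each with $\pi(S)=1$ for all tight solutions $S$, such that a convex combination of them equals $w$ on every item occurring in a tight solution.*

*Proof.* For $g\ne0$, let $\omega_g$ be the minimum of 1 and the weights of the items equal to $g$. Then $\omega x\ge1$ is valid for $P(C_{n,r})$. By Farkas' lemma and the non-negativity of facets, $\omega\ge\bar\pi$ for some convex combination $\bar\pi$ of facets, which we take with positive multipliers. Hence $\bar\pi\le w$ on all items. For a tight solution $S$, each facet has $\pi(S)\ge1$, while $\bar\pi(S)\le w(S)=1$. Equality holds throughout. □

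## 3. Linear equations in the cyclic group problem

Section 3.1 turns each equation of a linear system into two tight solutions. Section 3.2 restricts the other solutions that the new items can form.

### 3.1. Items for a system

Fix a list of *base items*. A *system* has finitely many variables $v_j$, each with one of at most 30 *types* $\tau(j)$, and finitely many equations

$$\sum_{j\in A}v_j-\sum_{j\in B}v_j=\xi(g). \tag{$E$}$$

Here $A$ and $B$ are multisets with $|E|:=|A|+|B|\le3$, and $g$ is a base item. The right side may also be 0, in which case $g$ is omitted below. The *pattern* of $E$ is the pair of multisets $\varphi=(\tau(A),\tau(B))$.

We always adjoin one *reference variable* of each type. For each pattern that occurs, we also adjoin the *reference equation*, which has that pattern, uses only reference variables, and has right side 0.

Each variable is given a *clock* $t_j$ and an *offset* $s_j$ in $C_n$. The offsets must solve the system in $C_n$ for $\xi(g)=g$, and reference variables have offset 0. Put $s_E=\sum_{A}s_j$. Given *codes* $a_\tau,b_\tau,c_\varphi\in C_n$, define the *auxiliary items*

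$$\begin{aligned}
X_j&=a_{\tau(j)}+t_j+s_j, & H^+_\varphi&=r-c_\varphi-\sum_A a_{\tau(j)}-\sum_B b_{\tau(j)},\\
O_j&=b_{\tau(j)}+t_j, & H^-_\varphi&=r-c_\varphi-\sum_A b_{\tau(j)}-\sum_B a_{\tau(j)},\\
Z_E&=c_\varphi-\sum_{A+B}t_j-s_E .
\end{aligned}$$

We call $Z_E$ a *checker* and $H^\pm_\varphi$ a *hub*. Each equation gives two solutions:

$$\begin{aligned}
E^+&=\{H^+_\varphi,\ Z_E,\ X_j\,(j\in A),\ O_j\,(j\in B)\},\\
E^-&=\{H^-_\varphi,\ Z_E,\ O_j\,(j\in A),\ X_j\,(j\in B),\ g\}.
\end{aligned}$$

**Lemma 3.1.** *If $\pi:C_n\to\mathbb R$ satisfies $\pi(E^+)=\pi(E^-)$ for every equation $E$, then the system has a real solution for $\xi=\pi$.*

*Proof.* With $d_j=\pi(X_j)-\pi(O_j)$, the hypothesis reads

$$\sum_A d_j-\sum_B d_j=\pi(g)+\pi(H^-_\varphi)-\pi(H^+_\varphi).$$

Subtracting the same identity for the reference equation removes the hubs. Thus $v_j=d_j-d_{j^*}$ is a solution, where $j^*$ is the reference variable of type $\tau(j)$. □

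Suppose the base items have weights $w$, and $v$ is a real solution for $\xi=w$. For $\beta=1/20$ and any real numbers $\gamma_j$, set

$$\begin{gathered}
w(X_j)=\beta+\gamma_j+v_j,\qquad w(O_j)=\beta+\gamma_j,\qquad w(H^\pm_\varphi)=\beta,\\
w(Z_E)=1-(1+|E|)\beta-\sum_{A+B}\gamma_j-\sum_A v_j .
\end{gathered}\tag{3.1}$$

Then every $E^+$ and $E^-$ has weight 1.

### 3.2. Blocks

A *block* is obtained from the auxiliary items of some $E^+$ or $E^-$ by replacing each $X_j$ by some $X_{j'}$ and each $O_j$ by some $O_{j'}$, where $\tau(j')=\tau(j)$. Repeated occurrences are replaced independently, and $j'=j$ is allowed. The block is *exact* if nothing is changed. The *uncoded sum* of a multiset of items is its sum with all codes set to zero.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. If $\Sigma\subseteq C_n$ and $n>C_0|\Sigma|$, the codes can be chosen so that every solution with at most 20 auxiliary items and uncoded sum in $\Sigma$ splits into blocks and base items.*

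*Proof.* The number $K$ of codes is bounded by an absolute constant. Choose the codes independently and uniformly in $C_n$. A non-zero integer combination of them, with coefficients of absolute value at most 60, takes any given value with probability at most $60/n$. With $C_0=60\cdot121^K$, some choice keeps all these combinations out of $r-\Sigma$.

In the sum of a solution as in the lemma, each code has a coefficient of absolute value at most 60. Hence all these coefficients vanish. The coefficients of the $c_\varphi$ show that hubs and checkers can be paired by pattern. Those of the $a_\tau$ and $b_\tau$ show that the $X$- and $O$-items of each type are exactly as many as the hubs require. □

## 4. A linear system for a knapsack face

In this section $\rho\in\mathbb Z^r$ is subadditive and complementary, with $|\rho_i|\le D$ and codimension $k\ge2$. After adding $D\iota$, we may assume instead that $0\le\rho_i\le M$, where $M\le2(r+1)D$ is a power of two.

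Put $h=\lceil r/2\rceil$ and $W=\lceil h/3\rceil$. A complementary vector is determined by its first $h$ coordinates. So there is a set $I\subseteq\{1,\dots,h\}$ of $k+1$ indices whose coordinates determine the vectors of $V$. In particular $h\ge3$, which gives

$$h\le 3r/5,\qquad h+W<r. \tag{4.1}$$

Cut $[0,h]$ into three intervals with integer endpoints and lengths between 1 and $W$, consecutive intervals sharing an endpoint. The *indices* $i_0<i_1<\cdots$ of an interval are its endpoints and the members of $I$ in it. Let $\kappa$ be the least power of two with $\kappa\ge k+3$, so each interval has at most $\kappa$ indices.

### 4.1. Safe rows

We will reduce the pairs $(i,\rho_i)$ to zero one binary digit at a time, treating all indices at once. A *row* is a sequence of *entries* $(s_m,\sigma_m)\in\mathbb Z^2$, $m=0,1,\dots$, with $0\le s_m\le W$. We call $s_m$ the offset and $\sigma_m$ the value of the entry.

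**Definition 4.1.** *A row is **safe** if $\sigma_m-\sigma_{m'}\le\rho(s_m-s_{m'})$ whenever $s_{m'}\le s_m$.*

Each interval has an *input row*, with entries $(i_m-i_0,\ \rho(i_m)-\rho(i_0))$. It is safe by subadditivity. Since $\rho\ge0$, a row is also safe if its offsets increase strictly and its values do not increase, or if all its values are zero.

A *state* consists of three safe rows and two *registers* $e=(2^a,0)$ and $u=(0,2^b)$, where $a,b\ge0$ are integers and $2^a\le W$. Its *width* is the largest offset of an entry or register. A *step* either doubles or halves one register, or adds one of $\pm e,\pm u$ to some of the entries, possibly none. Steps are reversible.

The proof of the next lemma moves entries together by treating the lowest digit first, as in the usual packing algorithm for butterfly networks [9].

**Lemma 4.2.** *Let $J\ge0$ be the least integer with $W<4^{J+1}\kappa$. There are two sequences of states with the same first state, in which consecutive states differ by a step, such that:*

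1. *The first ends with the input rows. It consists of consecutive phases $q=0,\dots,J$, and phase $q$ has $O(\log\kappa)$ states, each of width less than $4^{q+1}\kappa$.*
2. *The second ends with all entries equal to $(0,0)$. It has $O(\log(\kappa M))$ states, each of width less than $\kappa$.*

*Proof.* We build the first sequence backwards. Start with the input rows, $e=(4^J,0)$ and $u=(0,M\kappa/2)$. The choice of $J$ gives $4^J\le W$.

Subtract $Mm$ from the value of entry $m$ of each row, one binary digit of $m$ at a time, highest digit first. At each moment the amount subtracted has the form $M2^b\lfloor m/2^b\rfloor$. This is non-decreasing in $m$, so the rows stay safe. These states belong to phase $J$. The resulting values satisfy

$$0=\sigma_0\ge\sigma_1\ge\cdots\ge-M\kappa .$$

Next, for $q=J,J-1,\dots,0$, replace each gap $\Delta=s_m-s_{m-1}$ by $1+((\Delta-1)\bmod4^q)$, keeping $s_0=0$. Before this round all offsets are less than $4^{q+1}\kappa$. This holds by definition for $q=J$, and otherwise because a row has fewer than $\kappa$ gaps, each at most $4^{q+1}$. The round lowers $s_m$ by $4^qd_m$, where the integers $0\le d_m<4\kappa$ are non-decreasing in $m$.

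To carry out the round, start from $e=(4^q,0)$ and remove the binary digits of the $d_m$, lowest first. Double $e$ only while a non-zero digit remains, so that its offset stays at most $W$ and below $4^{q+1}\kappa$. Each intermediate offset is the final offset plus $4^q2^b\lfloor d_m/2^b\rfloor$. The offsets therefore increase strictly with $m$, and the rows stay safe. Finish by halving $e$ down to $(4^{q-1},0)$, or to $(1,0)$ if $q=0$. The $O(\log\kappa)$ states of this round belong to phase $q$.

The last state has entries $(m,\sigma_m)$, and the second sequence starts from it. Halve $u$ down to $(0,1)$, and remove the binary digits of the numbers $-\sigma_m$, lowest first. The intermediate values $-2^b\lfloor-\sigma_m/2^b\rfloor$ do not increase with $m$, so the rows stay safe. When all values are zero, remove the digits of the offsets $m$, again doubling $e$ only while a non-zero digit remains. □

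### 4.2. Variables and equations

Call the two sequences *tracks* 1 and 2. Number the states of each track as *levels* $2,3,\dots$, reserving levels 0 and 1 for reference variables. By repeating states, we may assume that phase $q$ of track 1 occupies levels $qL,\dots,qL+L-1$, where $3\le L=O(\log k)$. The reserved levels and all of track 2 count as phase 0.

Introduce a variable for each register and each entry of each state. For each of the three rows add a variable $p$ at the last level of track 1, associated with the pair $(i_0,\rho(i_0))$ of its interval. Every variable now carries a pair $(s_j,\sigma_j)$, and $s_j$ is its offset.

The type of a variable records its track, the parity of its level, and its role. The roles are $e$, $u$, entry of a given row, and $p$ of a given row. This gives 23 types. A reference variable carries $(0,0)$ and lies on its track at level 0 or 1, according to its parity.

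Besides the reference equations, the system has the following equations. In each, $A$ consists of the variables on the left.

1. For each step and each register or entry, the equation describing the step. It has the form $y=y'$, $y=2y'$, $y=y'+e$ or $y=y'+u$. Here $y$ and $y'$ are the variables at the two levels, in the appropriate order, and $e,u$ are the register variables at the lower level.
2. $y=y'$ for corresponding variables at level 2 of the two tracks.
3. $y=0$ for each entry at the last level of track 2.
4. $y+p=\xi(i_m)$ for entry $m$ of each row at the last level of track 1, where $\xi(0)=0$.

The base items are $1,\dots,r$. The numbers $s_j$ solve the system for $\xi=\iota$, and the numbers $\sigma_j$ solve it for $\xi=\rho$.

**Lemma 4.3.** *If $\xi\in V$ and the system has a real solution for $\xi$, then $\xi\in\operatorname{span}\{\iota,\rho\}$.*

*Proof.* By the register equations of kinds 1 and 2, there are reals $\alpha,\lambda$ such that every register variable of a state equals $\alpha s_j+\lambda\sigma_j$. Starting from the equations of kind 3 and following both tracks, we obtain the same formula for every entry. The equations of kind 4 then show that $\xi-\alpha\iota-\lambda\rho$ is constant on the indices of each interval. Consecutive intervals share an index, and the value at 0 is 0. So this vector of $V$ vanishes on $I$, and hence is zero. □

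### 4.3. Clocks

Put $\Gamma=16\kappa$. A variable at level $qL+l$ of track 1, where $0\le l<L$, gets the integer clock $4^q\Gamma(100L+l)$. A variable at level $l$ of track 2 gets the clock $\Gamma(100L+l)$. Clocks increase strictly along each track, and the tracks agree at levels 0, 1 and 2.

We have $4^J\kappa\le\max\{\kappa,W\}=O(r)$. Also $k\log r=O(r\log k)$ for $2\le k\le r$. The largest clock is therefore

$$N=O\bigl(r\log k+k\log(\kappa M)\bigr)=O(r\log k+k\log D). \tag{4.2}$$

Equations of kind 4 have $s_E\le h$, and all others have $s_E\le W$. Moreover, if $q$ is the lowest phase of a variable of $E$, then

$$s_E<4^q\Gamma. \tag{4.3}$$

For kind 4 this follows from $h\le3W<12\cdot4^J\kappa$. For the other kinds it follows from the width bounds of lemma 4.2, since $E$ meets only phases $q$ and $q+1$.

**Lemma 4.4.** *Replace each occurrence of a variable in an equation $E$ by a variable of the same type, and let $\theta$ be the increase in the sum of the clocks. If $0\le\theta\le s_E$, then $\theta=0$.*

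*Proof.* Let $q$ be as in (4.3). It suffices to show that all the new variables have phase at least $q$, for then $4^q\Gamma$ divides $\theta$. So assume $q\ge1$. All the variables involved then lie on track 1.

Divide the clocks by $100L\,4^q\Gamma$. A clock of phase $q+\nu$ now lies in $[4^\nu,\,1.01\cdot4^\nu]$, and $\theta$ becomes less than $0.01$. Let $G$ and $G'$ be the sums of the numbers $4^\nu$ over the old and the new occurrences. Then $G$ is an integer, $G\le12$, and

$$G/1.01\le G'\le1.01\,G+0.01 .$$

Hence $|G'-G|<1/4$. The terms of $G'$ with $\nu<0$ total at most $3/4$. The remaining terms therefore sum to an integer in $(G-1,G+1/4)$, which must be $G$. A sum of at most three powers of 4 determines its terms. Since $G$ and $G'$ have equally many terms, none has $\nu<0$. □

## 5. Tilting knapsack faces

Section 5.1 gives valid weights to the items of the system just constructed. Section 5.2 derives the tilting theorem, and section 5.3 concerns the choice of tilt.

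### 5.1. A valid list

We penalize a wrong choice of levels by the squares of the clocks. This use of strict convexity goes back to Behrend [4] and to Strassen's degeneration of the matrix multiplication tensor [11].

**Lemma 5.1.** *There is an absolute constant $C_1$ such that, for $n>C_1(N+r)$, the items of the system of section 4 have codes and weights with the following properties. The list is valid, all $E^\pm$ are tight, $w(r)=1$, and $(w(1),\dots,w(r))=\lambda\rho+\alpha\iota$ with $\lambda>0$.*

*Proof.* Put $\bar\rho=\rho-(\rho_r/r)\iota$ and $\bar\sigma_j=\sigma_j-(\rho_r/r)s_j$. Then $\bar\rho$ is subadditive and complementary, with $\bar\rho_r=0$. The inequalities of definition 4.1 also hold for $\bar\sigma$ and $\bar\rho$. For small $\varepsilon,\eta>0$, use (3.1) with

$$w(i)=\frac ir+\varepsilon\eta\bar\rho_i,\qquad v_j=\frac{s_j}r+\varepsilon\eta\bar\sigma_j,\qquad\gamma_j=\varepsilon t_j^2 .$$

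Only non-negativity and validity remain to be proved. Write $w=w^0+\varepsilon w^1+\varepsilon\eta w^2$. By (4.1), every auxiliary item has $w^0\ge1/20$. We will show that every solution $S$ satisfies

$$\bigl(w^0(S),w^1(S),w^2(S)\bigr)\ge(1,0,0)\quad\text{lexicographically}. \tag{5.1}$$

This is enough. Only finitely many multisets have $w^0\le2$. Choose $\eta$, and then $\varepsilon$, so small that all solutions among them have $w\ge1$, and that $w\ge w^0/2$ on every item. All other solutions then have $w>1$.

A multiset with $w^0\le1$ has at most 20 auxiliary items, and its base items sum to at most $r$. Its uncoded sum, computed in the integers, has absolute value at most $60N+21r$. Take $C_1$ large and apply lemma 3.2 to this interval. Then a solution $S$ with $w^0(S)\le1$ splits into blocks and base items. Its uncoded sum is congruent to $r$, and so equals $r$. We verify (5.1) for such an $S$ in three steps.

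**1.** For a block with checker $Z_E$, let $\theta$ be the sum of the clocks of its $X$- and $O$-items minus $\sum_{A+B}t_j$. Let $\delta$ be the sum of the offsets of its $X$-items minus $s_E$. The block has uncoded sum $r+\theta+\delta$ and

$$w^0=1+\delta/r\ge1-s_E/r. \tag{5.2}$$

Let $\Theta$ be the sum of $\theta$ over all blocks. Adding up the blocks and base items gives

$$\Theta=r\bigl(1-w^0(S)\bigr)\ge0 .$$

If there is no block, $\Theta=0$. If there is one block, (5.2) gives $\Theta\le s_E$, so $\Theta=0$ by lemma 4.4. If there are several, (5.2) gives $\Theta\le2h-r\le1$, so $\Theta=0$ because $\Gamma$ divides every clock. In all cases $w^0(S)=1$.

When there are several blocks, (5.2) also gives $s_E+s_{E'}\ge r$ for any two of their checkers. By (4.1), all their equations are then of kind 4, and so lie on one level.

**2.** If there is no block, $w^1(S)=0$. Otherwise, by step 1, the variables in the equations of the checkers have clocks in a set $\{T,T'\}$. Either $T=T'$, or these variables lie on two consecutive levels of one track. Let $t$ run over the clocks of the $X$- and $O$-items of $S$. Since $\Theta=0$,

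$$w^1(S)=\sum_t(t-T)(t-T').$$

The type of a variable determines its track, so no $t$ lies strictly between $T$ and $T'$. Thus $w^1(S)\ge0$. If equality holds, every $t$ is $T$ or $T'$. As types also record parity, every replacement in every block is then by a variable on the same level.

**3.** Suppose $w^1(S)=0$. The element $O_j$ and its weights depend only on the type and level of $j$, so we may regard the $O$-items as unchanged. Distinct variables with the same type and level are entries of one row. Each side of an equation contains at most one entry. Consequently a block is either exact, or differs from an exact block only by having the $X$-item of an entry $m'$ in place of that of an entry $m$ of the same row.

Suppose a block of the second sort occurs. The corresponding exact block is a whole solution $E^\pm$, because an $E^-$ with a base item contains no $X$-item. So our block has uncoded sum $r+s_{m'}-s_m$, with $w^0\ge1-W/r$ and $w^2=\bar\sigma_{m'}-\bar\sigma_m$. By (4.1) and (5.2), it is the only block. The base items therefore sum to $s_m-s_{m'}\ge0$. Subadditivity and safety give

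$$w^2(S)\ge\bar\sigma_{m'}-\bar\sigma_m+\bar\rho(s_m-s_{m'})\ge0 .$$

Otherwise all blocks are exact. By complementarity, an exact block has the same uncoded sum and the same $w^2$ as the base item $r$ or $r-g$. Replacing the blocks by these items gives a partition of $r$, so $w^2(S)\ge\bar\rho_r=0$. This proves (5.1). □

### 5.2. The tilting theorem

**Theorem 5.2 (Face tilt).** *There is an absolute constant $C$ with the following property. Let $\rho\in\mathbb Z^r$ be subadditive and complementary, with $|\rho_i|\le D$ for all $i$ and with codimension $k\ge1$. Then $\rho$ tilts to a facet of $P(C_{n,r})$ for every integer*

$$n>r+C\bigl(r\log k+(k-1)\log D\bigr).$$

*Proof.* Lemma 2.2 covers $k=1$. For $k\ge2$, (4.2) allows us to apply lemma 5.1. Every partition in $F$ is a tight solution of the resulting list, and every base item occurs in one of these partitions.

Take the facets given by lemma 2.3. Each satisfies $\pi x=1$ on $F$, so its first $r$ coefficients form a vector of $V$. Each also has $\pi(E^+)=\pi(E^-)=1$ for all $E$. By lemmas 3.1 and 4.3, its first $r$ coefficients are a linear combination of $\rho$ and $\iota$. A convex combination of these facets equals $w$ on $1,\dots,r$, and there the coefficient of $\rho$ is positive. Since $\rho$ and $\iota$ are linearly independent, that coefficient is positive for at least one of the facets. □

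**Corollary 5.3.** *A non-empty face $F$ of $P(K_r)$ of codimension $k\ge1$ is the intersection of $P(K_r)$ with a facet $\pi x\ge1$ of some $P(C_{n,r})$ if and only if $F$ lies in no coordinate hyperplane of $\mathbb R^r$. In that case every $n>C'kr$ will do, where $C'$ is an absolute constant.*

*Proof.* Such an intersection contains $\{r\}$ and all the partitions $\{i,r-i\}$, which proves necessity. Conversely, suppose $F$ lies in no coordinate hyperplane. As a face of $P(C_{r+1,r})$, it is cut out of $P(K_r)$ by at most $k$ facets, none of them a non-negativity constraint. By theorem 2.1, Cramer's rule and Hadamard's inequality, each has a positive multiple with integer entries between 0 and $3^r$. The sum of these multiples defines $F$. Apply theorem 5.2 to it with $D=k3^r$. □

**Example 5.4.** For positive integers $a$ and $b$, let

$$\rho=a(1,0,1,0,1)+b(1,2,0,1,2).$$

This combines the facets K3 and K4 of table B.4 in [2]. Its face in the four-dimensional polytope $P(K_5)$ is the triangle with vertices $\{5\}$, $\{1,4\}$ and $\{2,3\}$, so $k=2$. Although $\rho$ is not a knapsack facet, it tilts to a facet of $P(C_{n,5})$ for every $n$ above a constant multiple of $\log(a+b)$.

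### 5.3. Prescribing the tilt

Theorem 5.2 does not specify $\lambda$ and $\alpha$. In a larger group we can prescribe the first $r$ coefficients exactly.

**Theorem 5.5 (Exact tilt).** *A vector $w\in\mathbb R^r$ forms the first $r$ coefficients of a facet of $P(C_{n,r})$ for all sufficiently large $n$ if and only if it is rational, positive, subadditive and complementary, with $w_r=1$. If such a vector has common denominator $D$, and $R=\max_i i/w_i$, it suffices that*

$$n>C''R\,\bigl(r\log(nD)\bigr)^{20},\qquad n>r,$$

*where $C''$ is an absolute constant.*

Appendix A contains the proof.

## 6. A lower bound on the order of the group

We compare the number of knapsack inequalities with the number of facets to which they could tilt. The inequalities are staircases like those studied by Shim, Chopra and Cao [10]. The facets are counted by a standard volume estimate for normal cones (compare [5]).

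**Theorem 6.1 (Order).** *Let $2\le k\le r/6$ and $D\ge4k^2$. There is a subadditive and complementary $\rho\in\mathbb Z^r$, with $|\rho_i|\le D$ and codimension between 1 and $k$, that tilts to no facet of $P(C_{n,r})$ with $n\le\frac16(k-1)\log D$.*

*Proof.* Put $h=\lceil r/2\rceil$ and $b=\lfloor D/2\rfloor$. Set $f_i=0$ for $0\le i\le h-k$, and choose integers

$$0\le f_{h-k+1}\le\dots\le f_{h-1}\le b .$$

Complete $f$ by $f_i+f_{r-i}=2b$. Then $f$ is non-decreasing. If $i+j+l=r$ with $0\le i\le j\le l$, then $i\le r/3\le h-k$, so

$$f_i+f_j+f_l\le f_j+f_{r-j}=2b .$$

It follows that $\rho=-f$ is subadditive and complementary. It is not a multiple of $\iota$.

For $i\le h-k$, the face of $\rho$ contains the partition with $i$ ones and one part $r-i$. Every $\xi\in V$ therefore has $\xi_i=i\xi_1$ for these $i$. Such a $\xi$ is determined by $\xi_1$, $\xi_r$ and $\xi_{h-k+1},\dots,\xi_{h-1}$, so the codimension is at most $k$.

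The number of vectors constructed is

$$\binom{b+k-1}{k-1}\ge\Bigl(\frac D{2k}\Bigr)^{k-1}\ge D^{(k-1)/2}.$$

All have $\rho_1=0$ and $\rho_r=-2b$, so no two of them tilt to the same facet.

Write $\Pi_{n,r}$ using inequalities only. Their normals are integer vectors of $\ell_1$-norm at most 3. At each vertex choose $n-1$ linearly independent tight outer normals. With the origin they span a simplex of volume at least $1/(n-1)!$ inside the normal cone of that vertex. These simplices have disjoint interiors and lie in the $\ell_1$-ball of radius 3, whose volume is $6^{n-1}/(n-1)!$. So there are at most $6^{n-1}$ vertices.

The orders $n\le\frac16(k-1)\log D$ thus supply fewer than $6^{(k-1)(\log D)/6}<D^{(k-1)/2}$ facets in all. □

Fix $2\le k\le r/6$, and consider the worst case over codimensions at most $k$ and coefficients bounded by $D$. The order must always exceed $r$. If $D<4k^2$, the bound of theorem 5.2 is $O(r\log k)$, and otherwise theorem 6.1 applies. The bound is therefore always within a factor $O(\log k)$ of the best possible. If $k\log D\ge r\log k$, then $D\ge k^6\ge4k^2$, and the best possible bound is $\Theta(k\log D)$.

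## A. Proof of the exact tilt theorem

The conditions of theorem 5.5 other than positivity are necessary by theorem 2.1. For positivity, take $n$ prime. Then $r$ is a multiple of $i$ in $C_n$, so $\pi_i=0$ would imply $\pi_r=0$.

For sufficiency we may assume that $D$ is even. We proceed in three steps.

**1. Base items.** Take the items $1,\dots,r$ with weights $w_i$, and the two items $g^*=\lfloor n/2\rfloor$ and $r-g^*$ with weight $1/2$ each. A multiset from $1,\dots,r$ of weight less than 1 has integer sum less than $R$, and this sum is not $r$ by subadditivity. A solution of weight less than 1 could contain at most one of the two extra items. Since $n>4R\ge4r$, no such solution exists, and the base list is valid. The set $\Sigma_0$ of sums of base multisets of weight less than 1 has $O(R)$ elements.

**2. The system.** Introduce a variable $u$. For each base item $g$ with $w(g)\le1/2$, introduce a variable $f_g$ and two chains of variables, defined by binary expansion as follows.

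- The first chain starts with $y_0=0$. By steps $y_{l+1}=2y_l$ and $y_{l+1}=y_l+u$, it reaches $y_{\rm end}=Dw(g)\,u$.
- The second starts with $z_0=0$. By steps $z_{l+1}=2z_l$ and $z_{l+1}=z_l+f_g$, it reaches $z_{\rm end}=nf_g$.

Add the equations $f_g+y_{\rm end}=\xi(g)$ and $z_{\rm end}=0$. The type of a variable is its letter, together with the parity of $l$ for $y$ and $z$. Distinct variables in one equation have distinct types. There are $Q=O(r\log(nD))$ variables and equations.

Offsets in $C_n$ are obtained by taking $u=0$ and $f_g=g$. They solve the system because $ng=0$. A real solution for $\xi=w$ is obtained by taking $u=1/D$ and $f_g=0$, with the reference variables zero. All its values are non-negative, and $\sum_Av_j\le1/2$ in every equation. Use (3.1) with $\gamma_j=0$. Every auxiliary item then has weight at least $1/20$, and every block has weight at least $1/2$.

**3. Clocks and codes.** Choose the clocks independently and uniformly in $C_n$. The sum of a block does not involve the codes. If the block is not exact, its multiset of variables differs from that of its equation, because distinct variables there have distinct types. Some clock then appears in its sum with a non-zero coefficient of absolute value at most 3. There are $O(Q^4)$ blocks, so for $C''$ large we can fix the clocks so that no inexact block has its sum in $r-\Sigma_0$.

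Now apply lemma 3.2 to the set of uncoded sums formed by at most 20 auxiliary items and a member of $\Sigma_0$. This set has $O(RQ^{20})$ elements. A solution of weight less than 1 then consists of base items and at most one block, and that block is exact. Replacing the block by the base item $r$ or $r-g$ preserves the sum and the weight, contrary to step 1. So the whole list is valid.

By lemma 2.3, some facet $\pi$ has value 1 on every tight solution. By lemma 3.1, the system has a real solution for $\xi=\pi$. In it $nf_g=0$, so $f_g=0$, and $\pi(g)=Dw(g)u$ whenever $w(g)\le1/2$. The tight solution $\{g^*,r-g^*\}$ gives $Du=1$. Hence $\pi_i=w_i$ when $w_i\le1/2$, and complementarity gives the remaining coefficients. □
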